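# On the Sum Capacity and Separability of Nearly Flat Parallel Gaussian Interference Channels with Cross Gains Near One

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study two-user weak parallel Gaussian interference channels whose cross gains are close to one and whose sub-channels have nearly equal powers and gain magnitudes. The class has nonempty interior and allows any number of sub-channels. On this class, we show that the sum capacity is achieved by Gaussian inputs on complementary subspaces, with interference treated as noise. Under an explicit condition, the optimal scheme spreads symbols over pairs of sub-channels and the sum capacity has a closed form. Diagonal covariance matrices can be strictly suboptimal even with joint coding, and changing the sign of one coefficient can change the capacity. We also give a pairwise condition that is necessary and sufficient for separability in this class, outside a thin neighborhood of a quadratic cone.

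## I. INTRODUCTION

The capacity of the two-user Gaussian interference channel (GIC) is known under strong interference [1], [2]. Its sum capacity is known under noisy interference [3]–[5], a regime recently enlarged in [6]. Between these regimes, Gaussian inputs need not be optimal [7].

A parallel GIC (PGIC) consists of several GICs. It is *separable* if independent coding on its sub-channels achieves the sum capacity. Weak one-sided PGICs are separable [8], as are PGICs with noisy interference [9]. Choi and Chung [10] found necessary and sufficient conditions for the separability of strong and mixed PGICs; see also [11]. Their key step is that diagonal input covariance matrices are optimal. For two-sided weak PGICs, they observed that inseparable examples exist, and left open both the sum capacity and the condition for separability. Inputs that are dependent across sub-channels are known to help with three users [12]. On a single two-user GIC, correlation across channel uses does not enlarge the Gaussian Han–Kobayashi region with power control [13].

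This paper treats the weak case when the cross gains have magnitude near $1-\delta$, with $\delta$ small, and the powers and gain magnitudes vary by at most a small multiple of $\delta$. These thresholds do not depend on the number $M$ of sub-channels. On this class we prove the following.

- Gaussian inputs on complementary subspaces achieve the sum capacity (Theorem 1). The formula is single-letter for $M=2$ and is a supremum over block lengths in general.
- Let $Q_m$ be the total power on sub-channel $m$, and let $\bar Q$ be its average. Independent coding achieves exactly $\sum_m\frac12\log(1+Q_m)$. Under an explicit pairing condition, the sum capacity is exactly $\frac M2\log(1+\bar Q)$ (Theorem 2).
- Inputs that are uncorrelated across sub-channels gain nothing over independent coding (Corollary 1). The gain therefore has a different source than in strong and mixed PGICs.
- Apart from a thin borderline set, separability is decided by the sign of one quadratic form on pairs of sub-channels (Theorem 3).
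- The magnitudes of the coefficients and the powers do not determine the sum capacity (Corollary 2).

Section II gives the model. Section III proves the results, and Section IV concludes.

## II. CHANNEL MODEL

After scaling and changes of sign, a real two-sided PGIC has the form
$$Y_1=X_1+AX_2+Z_1,\qquad Y_2=\Sigma BX_1+X_2+Z_2. \tag{1}$$
Here $A=\operatorname{diag}(a_m)$ and $B=\operatorname{diag}(b_m)$ have positive entries, $\Sigma=\operatorname{diag}(\sigma_m)$ with $\sigma_m=\pm1$, and the noises are standard Gaussian. User $k$ has average power at most $P_{km}$ on sub-channel $m$. Put $Q_m=P_{1m}+P_{2m}$ and $\bar Q=\frac1M\sum_mQ_m$.

Let $C$ be the sum capacity under vanishing average error, in nats. Let $C_{\rm ind}$ be the sum of the sum capacities of the sub-channels. The PGIC is separable if $C=C_{\rm ind}$.

Fix any nominal powers $P_1^*,P_2^*>0$, and put $Q=P_1^*+P_2^*$ and $\alpha=1-\delta$. **Throughout the paper we assume that, for all $k$ and $m$,**
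$$|a_m-\alpha|,\ |b_m-\alpha|,\ |P_{km}-P_k^*|\le\varepsilon,\qquad 0<\delta\le\delta_0,\quad 0<\varepsilon\le c_0\delta. \tag{2}$$
The constants $\delta_0,c_0>0$ are sufficiently small and depend only on $P_1^*,P_2^*$. The number $M$ and the signs are arbitrary. Every sub-channel has $a_m,b_m<1<a_m+b_m$, so it lies in the range left open in [10, Remark 2].

## III. SUM CAPACITY

We first construct a family of Gaussian inputs indexed by projections. We then show that, once power is priced, every code is outperformed by a member of this family. The capacity and separability results follow from that comparison.

### A. Gaussian inputs on complementary subspaces

*Notation 1:* We stack $n$ channel uses into vectors of length $N=nM$ and keep the names $A,B,\Sigma$. We write $\langle F,H\rangle=\operatorname{tr}F^TH$. For matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the operator norm. Constants in $O(\cdot)$ and $\lesssim$ depend only on the nominal powers.

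Let $\eta\ge2\varepsilon$. Lemmas 1–3 hold whenever $\delta$ and $\eta/\delta$ are small enough. We will take $\eta=c_*\varepsilon$, with $c_*$ fixed in the proof of Theorem 1, and choose $c_0$ last.

Put $\lambda_0=1/(1+Q)$. Prices $\lambda=(\lambda_{km})$ are *admissible* if $|\lambda_{km}-\lambda_0|\le\eta$. Let $\Lambda_k$ be the corresponding diagonal matrices. For independent centered inputs with covariances $S_1,S_2$, define
$$\mathcal F_\lambda=I(X_1;Y_1)+I(X_2;Y_2)-\tfrac12\sum_k\langle\Lambda_k,S_k\rangle .$$
For Gaussian inputs, the two mutual informations add up to
$$R_G(S_1,S_2)=\frac12\log\frac{|I+S_1+AS_2A|}{|I+AS_2A|}+\frac12\log\frac{|I+S_2+\Sigma BS_1B\Sigma|}{|I+\Sigma BS_1B\Sigma|}.$$
We also use
$$v(t)=\max_{p\ge0}\tfrac12[\log(1+p)-tp],\qquad \mu(s)=\frac Q{1+sQ},$$
$$\kappa=\alpha^2\mu(\alpha^2)+(\alpha^2-1)\mu(1),\qquad \chi=\frac{Q^2}{(1+Q)(1+\alpha^2Q)},$$
$$(G_1,G_2,G_3,G_4)=(A-\alpha I,\ B-\alpha I,\ \Lambda_1-\lambda_0I,\ \Lambda_2-\lambda_0I).$$
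For an orthogonal projection $\Pi$, put $\Pi_1=\Pi$, $\Pi_2=I-\Pi$ and $U=\Pi_1-\Pi_2$.

A *series* is a sum $\sum_wc_ww$ over words in the noncommuting letters $U,G_1,\dots,G_4$, with $U^2=I$. The degree of a word is its number of letters $G_i$. We require that the coefficients depend only on $Q,\alpha$ and that $\sum_w|c_w|r_0^{\deg w}\lesssim1$, for a constant $r_0>0$.

*Lemma 1:* Let $\lambda$ be admissible and let $\Pi$ commute with $\Sigma$. There are covariances $S_1^\circ,S_2^\circ$ with the following properties.

(a) $T_kS_k^\circ T_k^T=Q\Pi_k$ for some $T_k=I+O(\eta)$, and $S_1^\circ-S_2^\circ$ commutes with $\Pi$.

(b) On Gaussian inputs, the gradient of $-2\mathcal F_\lambda$ at $(S_1^\circ,S_2^\circ)$ is $(W_1+\Theta,W_2-\Theta)$, where these matrices are symmetric and
$$W_kS_k^\circ=0,\qquad W_k=\kappa(I-\Pi_k)+O(\eta),\qquad \Pi_k\Theta\Pi_k=0 .$$

(c) The matrices $S_k^\circ$ and $\Theta$ are series. The value $\Phi_\lambda(\Pi)$ of $\mathcal F_\lambda$ at these Gaussian inputs is the trace of a series.

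*Proof:* Every series commutes with $\Sigma$. At covariances commuting with $\Sigma$, neither $R_G$ nor its gradient depends on $\Sigma$. We may therefore take $\Sigma=I$. The construction works for arbitrary symmetric $G_i$ of norm at most $\eta$.

Write a symmetric matrix $K$ near $QI$ in blocks relative to $\Pi_1,\Pi_2$. Set
$$S_1=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{21}K_{11}^{-1}K_{12}\end{pmatrix},\qquad S_2=\begin{pmatrix}K_{12}K_{22}^{-1}K_{21}&K_{12}\\K_{21}&K_{22}\end{pmatrix}.$$
This parametrizes the pairs near $(Q\Pi_1,Q\Pi_2)$ that have the same ranks and satisfy $\Pi_2(S_1-S_2)\Pi_1=0$. Let $\Psi(K)$ be the Gaussian value of $\mathcal F_\lambda$.

Consider first $N=2$ and $\Pi=\operatorname{diag}(1,0)$. Let the $G_i$ have zero diagonals and off-diagonal entries $a,b,x-y,x+y$. If $S_k=\mathbf v_k\mathbf v_k^T$, the first user's rate is
$$\tfrac12\log\Big(1+|\mathbf v_1|^2-\frac{(\mathbf v_1^TA\mathbf v_2)^2}{1+|A\mathbf v_2|^2}\Big).$$
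With $\tau=K_{12}/Q$, we obtain, up to third-order terms,
$$2\Psi=4v(\lambda_0)-\sum_k\frac{(K_{kk}-Q)^2}{2(1+Q)^2}-\chi\big[(2\alpha\tau+a)^2+(2\alpha\tau+b)^2\big]-4Qx\tau. \tag{3}$$

In any dimension, $\nabla\Psi$ is a fixed expression in $K,U,G_i$, formed by sums, products and inverses. At $G=0$, $K=QI$, it is a combination of $\Pi_1,\Pi_2$, and its derivative in $K$ multiplies each block by a scalar. By (3), the gradient vanishes there, and these scalars are negative and bounded away from zero.

Apply the implicit function theorem in the Banach algebra of formal sums with norm $\sum|c_w|r_0^{\deg w}$. For small $r_0$, uniformly in $\alpha$ near one, it gives a series $K=QI+O(\eta)$ with $\nabla\Psi(K)=0$. The underlying iteration preserves symmetry. This defines $S_k^\circ$, and expanding the log-determinants gives the series for $\Phi_\lambda$. Block elimination gives (a).

Let $(\nabla_1,\nabla_2)$ be the gradient in (b). Direct evaluation gives $\nabla_k=\kappa(I-\Pi_k)+O(\eta)$. The constraint $\Pi_2(S_1-S_2)\Pi_1=0$ has surjective derivative on the fixed-rank pairs. It therefore has a symmetric off-diagonal multiplier $\Theta$, with
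$$(\nabla_1-\Theta)S_1^\circ=(\nabla_2+\Theta)S_2^\circ=0.$$
In particular $\Theta_{21}=(\nabla_1S_1^\circ)_{21}K_{11}^{-1}$, which is a series of size $O(\eta)$. ∎

*Lemma 2:* Write $\lambda_{1m}=\lambda_0+x_m-y_m$ and $\lambda_{2m}=\lambda_0+x_m+y_m$, and put $z_m=(x_m,y_m,a_m,b_m)$. Let $U_{ml}$ be the $n\times n$ block of $U$ between sub-channels $m$ and $l$. Then
$$\Phi_\lambda(\Pi)=\sum_k\operatorname{tr}\Pi_kv(\Lambda_k)+\frac1{16}\sum_{m,l}\|U_{ml}\|_F^2\Big[\omega(z_m-z_l)+O(\eta)|z_m-z_l|^2\Big], \tag{4}$$
where the remainder comes from words of degree at least three, and
$$\omega(x,y,a,b)=-\gamma x^2-(1+Q)^2y^2+\frac Q\alpha x(a+b)-\frac\chi2(a-b)^2,$$
$$\gamma=(1+Q)^2-\frac{Q^2}{2\alpha^2\chi}\in\Big(0,\frac{(1+Q)^2}2\Big].$$

*Proof:* For a word $w$, let $\bar w$ be obtained by moving every $U$ to the right. When $N=1$, $\Phi_\lambda$ equals $v(\Lambda_1)$ for $U=1$ and $v(\Lambda_2)$ for $U=-1$. Since the $G_i$ commute with one another, $\sum_wc_w\operatorname{tr}\bar w=\sum_k\operatorname{tr}\Pi_kv(\Lambda_k)$.

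Split $G_i=G_i^d+G_i^o$ into its diagonal and off-diagonal blocks relative to $\Pi$, and expand $\operatorname{tr}w-\operatorname{tr}\bar w$. Terms with no factor $G^o$ cancel. Terms with exactly one have zero trace. Hence words of degree at least three contribute $O(\eta)\sum_i\|G_i^o\|_F^2$.

Words of degree two contribute a fixed linear combination of the numbers
$$\langle G_i^o,G_j^o\rangle=\tfrac14\sum_{m,l}(G_{i,m}-G_{i,l})(G_{j,m}-G_{j,l})\|U_{ml}\|_F^2,$$
where $G_{i,m}$ is the value of $G_i$ on sub-channel $m$. The example in (3) identifies this combination. Maximizing (3) over $K$ and using $v''(\lambda_0)=(1+Q)^2/2$ shows that its value there is $\omega(x,y,a,b)/2$. In that example, $\langle G_i^o,G_j^o\rangle$ is twice the product of the off-diagonal entries. This gives (4). ∎

### B. Comparison with arbitrary codes

Let $\mathcal P_{\rm s}(H)=(H+\Sigma H\Sigma)/2$. Let $\mathcal P_{\rm d}(H)$ be obtained by deleting the blocks of $H$ between different sub-channels.

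*Lemma 3:* Let $\lambda$ be admissible. Let $X_1,X_2$ be independent, centered, and either finitely supported or Gaussian. For $\mathcal P\in\{\mathcal P_{\rm s},\mathcal P_{\rm d}\}$, let $\Pi$ project onto the positive spectral subspace of $\mathcal P(S_1-S_2)$. Then
$$\mathcal F_\lambda\le\Phi_\lambda(\Pi)+\beta,$$
where $\beta=0$ for $\mathcal P_{\rm s}$, and $\beta=\sum_k\|S_k-\mathcal P_{\rm d}S_k\|_F^2$ for $\mathcal P_{\rm d}$.

*Proof:* We compare the inputs with the Gaussian *reference* inputs of Lemma 1. Steps 1 and 2 bound the possible gain by a small multiple of the energy $u$ sent outside the reference subspaces. Steps 3–5 show that this energy causes a larger loss.

*1) Reduction to equal gains.* Let $D[Y]$ be the relative entropy of the law of $Y$ with respect to its law under the reference inputs. By Lemma 1(c), $\mathcal P$ fixes $\Theta$ and $S_k^\circ$. The choice of $\Pi$ and Lemma 1 then give
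$$\langle\Theta,S_1-S_2\rangle=\langle\Theta,S_1^\circ-S_2^\circ\rangle=0.$$
Writing each entropy as a Gaussian cross-entropy minus a divergence, we get the identity
$$\mathcal E:=\Phi_\lambda(\Pi)-\mathcal F_\lambda=\sum_k\Big(D[Y_k]-D[Y_k-X_k]+\tfrac12\langle W_k,S_k\rangle\Big). \tag{5}$$

Put $\tilde X_k=T_kX_k$, with covariance $\tilde S_k$. Its reference law is $\mathcal N(0,Q\Pi_k)$. Define
$$u_k=\mathbb E|(I-\Pi_k)\tilde X_k|^2,\qquad u=u_1+u_2.$$
Since $T_k^{-T}W_kT_k^{-1}$ annihilates $\Pi_k$, we have $\sum_k\langle W_k,S_k\rangle\ge(\kappa-O(\eta))u$.

For $\Gamma=\begin{pmatrix}s&\rho\\\rho&t\end{pmatrix}\succeq0$, observe $(\Gamma^{1/2}\otimes I)(\tilde X_1,\tilde X_2)$ in standard Gaussian noise. Let $\mathcal I(s,t,\rho)$ be the mutual information and $\Delta(s,t,\rho)$ the divergence of the observation. Then $\Delta(s,t,0)=\Delta_1(s)+\Delta_2(t)$, where $\Delta_k(s)=D[\sqrt s\tilde X_k+Z]$.

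For a sufficiently large constant $c_1$, put
$$s_1=1-c_1\eta,\quad t_1=\alpha^2s_1,\quad\rho_1=\alpha s_1,\quad s_0=\alpha^2+c_1\eta,\quad \ell=s_1-s_0.$$
Note that $\delta\le\ell\le2\delta$. Data processing gives $D[Y_k-X_k]\le\Delta_{3-k}(s_0)$.

Let $L=T_1^{-1}\Pi_1+\alpha^{-1}AT_2^{-1}\Pi_2=I+O(\eta)$. Then
$$L^{-1}Y_1=\tilde X_1+\alpha\tilde X_2+e+L^{-1}Z_1,$$
where $\mathbb E|e|^2\lesssim\eta^2u$, and $e=0$ under the reference. Subtract $e$ and add independent Gaussian noise of covariance $s_1^{-1}I-L^{-1}L^{-T}\succeq\eta I$. By the chain rule and convexity, the divergence increases by at most $\mathbb E|e|^2/(2\eta)$. This is a standard shift argument; see [14]. Thus
$$D[Y_1]\ge\Delta(s_1,t_1,\rho_1)-O(\eta)u.$$
Likewise $D[Y_2]\ge\Delta'(t_1,s_1,\rho_1)-O(\eta)u$, where $\Delta'$ is defined from $(\Sigma\tilde X_1,\tilde X_2)$. That pair has the same $\Delta_k$ and $u_k$.

Setting $\Delta_Y=\Delta(s_1,t_1,\rho_1)+\Delta'(t_1,s_1,\rho_1)$, we obtain
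$$\mathcal E\ge\Delta_Y-\sum_k\Delta_k(s_0)+\tfrac\kappa2u-O(\eta)u. \tag{6}$$

*2) Two nonnegative losses.* Mutual information is concave in the matrix $\Gamma\otimes I$, and its gradient is half the minimum mean-square error (MMSE) matrix [15], [16]. Put
$$J(s,t,\rho)=\mathcal I(s,t,0)-\mathcal I(s,t,\rho).$$
This is the mutual information between the two inputs given the observation, so $J\ge0$. It is convex in $\rho$ and zero at $\rho=0$. It is nonincreasing in $s$ and $t$, because revealing one input reduces the error in estimating the other. Computing the Gaussian cross-entropy on the ranges of $\Pi_1$ and $\Pi_2$ gives
$$\Delta(s,t,\rho)=\Delta_1(s)+\Delta_2(t)+J(s,t,\rho)-\tfrac{\rho^2}2\big(\mu(t)u_1+\mu(s)u_2\big). \tag{7}$$

Let $O_{k,s}$ be $s\tilde X_k$ plus a standard Brownian motion at time $s$. Let $E_k(s)$ be the MMSE matrix of $\tilde X_k$ given $O_{k,s}$. Put
$$n_k(s)=\mathbb E[\tilde X_k|O_{k,s}]-\mu(s)\Pi_kO_{k,s},\qquad g_k(s)=\mathbb E|n_k(s)|^2,\qquad g=g_1+g_2.$$
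Thus $g_k$ is the excess error of the reference estimator, and $d\Delta_k/ds=g_k/2$ [17]. With $\theta=(1+sQ)^{-2}$ and $\nu(s)=1-\theta$, computing that error gives
$$g-\nu(s)u=N(\mu(s)-\theta Q)+\sum_k\operatorname{tr}(\theta\tilde S_k-E_k). \tag{8}$$
For $\frac12\le s<s'\le1$,
$$\mathbb E[n_k(s')|O_{k,s}]=\Big(I-\Pi_k+\frac{1+sQ}{1+s'Q}\Pi_k\Big)n_k(s).$$
Hence $g(s)\le4g(s')$. With $\mathcal G=\int_{s_0}^{s_1}g\,ds$, it follows that $\int_{t_1}^{s_0}g\,ds\lesssim(\eta/\delta)\mathcal G$.

Put $\Xi=\mathcal G-\ell\nu(1)u$, $J_1=J(s_1,t_1,\rho_1)$ and $j(s,\rho)=J(s,s,\rho)$. Since $\mu'=-\mu^2$ and $\nu(1)=2\mu(1)-\mu(1)^2$,
$$2\kappa-\rho_1^2\big(\mu(s_1)+\mu(t_1)\big)=-\ell\nu(1)+O(\delta^2+\eta).$$
Apply (7) to half of $\Delta_Y$ in (6), and drop the nonnegative $J$ term of the second receiver. This gives
$$\mathcal E\ge\tfrac12\Delta_Y+\tfrac12J_1+\tfrac14\Xi-O(\eta/\delta)\mathcal G-O(\delta^2+\eta)u. \tag{9}$$

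Data processing gives $\Delta(s_1,s_1,\rho_1)\ge\Delta(s_0,s_0,\rho_1-\ell)$. Expand both sides by (7), and use $j(s_1,\rho_1)\le J_1$ and
$$\rho_1^2\mu(s_1)-(\rho_1-\ell)^2\mu(s_0)=\ell\nu(1)+O(\delta^2).$$
For a suitable constant $c_2>0$, we find
$$0\le j(s_0,\tfrac12)\le j(s_0,\rho_1-\ell)\le\mathcal J:=J_1+\tfrac12\Xi+c_2\delta^2u. \tag{10}$$
In particular $\Xi\le2\mathcal J$ and $\mathcal G\lesssim\mathcal J+\delta u$. For small $\eta/\delta$, (9) becomes
$$\mathcal E\ge\tfrac14(\Delta_Y+\mathcal J)-O(\delta^2+\eta)u. \tag{11}$$

*3) The MMSE matrices are nearly orthogonal.* Fix $s\in[s_0,s_1]$ and $0<\rho\le\frac14$. The observation at $(s,s,\rho)$ is equivalent to
$$\mathcal O=(s\tilde X_1+\rho\tilde X_2+\sqrt sZ_1',\ \rho\tilde X_1+s\tilde X_2+\sqrt sZ_2'),$$
where $Z_1',Z_2'$ are standard Gaussian with cross-covariance $(\rho/s)I$. Put
$$e_k=\tilde X_k-\mathbb E[\tilde X_k|\mathcal O,\tilde X_{3-k}],\qquad f_k=\mathbb E[\tilde X_k|\mathcal O,\tilde X_{3-k}]-\mathbb E[\tilde X_k|\mathcal O].$$
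The gradient formula gives
$$\partial_\rho j=-\mathbb E\langle e_1+f_1,e_2+f_2\rangle,\qquad \partial_sj=-\tfrac12\sum_k\mathbb E|f_k|^2.$$
Each $e_k$ is orthogonal to $e_{3-k}+f_{3-k}$. Therefore
$$\mathbb E\langle e_1,e_2\rangle=\partial_\rho j+\mathbb E\langle f_1,f_2\rangle\le\partial_\rho j-\partial_sj. \tag{12}$$

The vector $e_k$ is the error in estimating $\tilde X_k$ from $s\tilde X_k+\sqrt sZ_k'$. It depends only on $(\tilde X_k,Z_k')$, so $e_1,e_2$ are independent given the noises. Expand $\mathbb E[e_k|Z_k']$ in Hermite polynomials.

The constant term is zero. The linear term is $-\sqrt sE_kZ_k'$, by orthogonality of the error and the observation. The higher terms have total energy at most $g_k$, because $e_k+n_k$ is linear in $(\tilde X_k,Z_k')$. Correlation $\rho/s$ multiplies inner products of degree-$d$ terms by $(\rho/s)^d$. Hence
$$\mathbb E\langle e_1,e_2\rangle\ge\rho\langle E_1,E_2\rangle-O(\rho^2)g.$$

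By (10), convexity and monotonicity, $\partial_\rho j\le4\mathcal J$ and $\int_{s_0}^{s_1}(-\partial_sj)\,ds\le\mathcal J$. Integrating (12) now gives
$$\int_{s_0}^{s_1}\langle E_1,E_2\rangle\,ds\lesssim\mathcal J/\rho+\rho\delta u. \tag{13}$$

*4) Some projection nearly separates the inputs.* For any orthogonal projection $\Pi'$, put
$$u(\Pi')=\sum_k\langle I-\Pi_k',\tilde S_k\rangle,\qquad u_*=\min_{\Pi'}u(\Pi').$$
Fix $s\in[s_0,s_1]$. The linear estimation bound $E_k\preceq\tilde S_k(I+s\tilde S_k)^{-1}$ implies
$$\hat S_k:=\tilde S_k-E_k(I-sE_k)^{-1}\succeq0.$$
On $[0,1/s)$, the function $\varphi(x)=x-\theta x/(1-sx)$ has maximum $\varphi_*=\mu(s)-\theta Q\gtrsim1$. Write $\varphi=\varphi_+-\varphi_-$ for its positive and negative parts, and put $F_k=\varphi_+(E_k)/\varphi_*$. Then $0\preceq F_k\preceq I$ and $F_k\preceq E_k/\varphi_*$. Equation (8) can be rewritten as
$$g-\nu(s)u+\varphi_*\langle F_1,F_2\rangle=\sum_k\operatorname{tr}\big(\theta\hat S_k+\varphi_-(E_k)\big)+\varphi_*\langle I-F_1,I-F_2\rangle. \tag{14}$$
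Every term on the right is nonnegative.

Let $\Pi'$ be the spectral projection of $F_1$ onto $(\frac12,1]$. Then $\langle\Pi',E_2\rangle\le2\langle E_1,E_2\rangle/\varphi_*$. Splitting $I=F_2+(I-F_2)$ gives
$$\langle I-\Pi',E_1\rangle\le\langle E_1,E_2\rangle/\varphi_*+\tfrac2s\langle I-F_1,I-F_2\rangle.$$
Also $\theta\tilde S_k\preceq\theta\hat S_k+\varphi_-(E_k)+E_k$. Together with (14), these bounds give
$$u_*\lesssim g-\nu(s)u+c_3\langle E_1,E_2\rangle$$
for a constant $c_3$. Integrate in $s$, and use $\nu(s)=\nu(1)+O(\delta)$, $\Xi\le2\mathcal J$ and (13):
$$\delta u_*\lesssim\mathcal J/\rho+(\rho+\delta)\delta u. \tag{15}$$

*5) The chosen projection is nearly as good.* We show that
$$u\lesssim u_*+\Delta_Y+\beta. \tag{16}$$
Define
$$\psi(H)=\sup_{\|V\|\le1}\big(2\langle V,H\rangle-\|V\|_F^2\big).$$
A singular value $x$ of $H$ contributes $x^2$ if $x\le1$, and $2x-1$ otherwise. Thus $\psi(H)$ is at most $\|H\|_F^2$ and at most twice the trace norm. Moreover,
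$$\psi(H+H')\le2\psi(H)+2\psi(H'),\qquad \psi(FHF')\le\max(t,t^2)\psi(H)\quad\text{for }t=\|F\|\|F'\|.$$
The definition also gives, for $t>0$ with $t\|V\|\le1$,
$$2\langle V,H\rangle\le t\|V\|_F^2+\psi(H)/t. \tag{17}$$

Put $H_k=\tilde S_k-Q\Pi_k$, $h=\sum_k\psi(H_k)$ and $\Omega=\psi(H_1+H_2)+\psi(\Sigma H_1\Sigma+H_2)$. Divergence from a Gaussian is at least that of the Gaussian with the same mean and covariance. Since $x-\log(1+x)\gtrsim\min(x^2,|x|)$, we have
$$\psi(H_1+\alpha^2H_2)+\psi(\alpha^2\Sigma H_1\Sigma+H_2)\lesssim\Delta_Y.$$
Hence $\Omega\lesssim\Delta_Y+\delta h$.

We claim that every projection $\Pi'$ satisfies
$$\sum_k\psi(\tilde S_k-Q\Pi_k')\lesssim u(\Pi')+\Omega. \tag{18}$$
Take $k=1$; the other case is symmetric. The block $\Pi_2'\tilde S_1\Pi_2'$ is positive semidefinite with trace at most $u(\Pi')$. The other diagonal block is
$$H''=\Pi'(H_1+H_2)\Pi'-\Pi'\tilde S_2\Pi',$$
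so it also obeys the bound. For the off-diagonal block, put $\zeta=\Pi_1'\tilde X_1$ and $\xi=\Pi_2'\tilde X_1$. If $\|V\|\le1$, then (17) gives $\mathbb E|V^T\zeta|^2\le(Q+1)\|V\|_F^2+\psi(H'')$. Consequently
$$2\langle V,\mathbb E\zeta\xi^T\rangle\le\|V\|_F^2+\psi(H'')+(Q+1)\mathbb E|\xi|^2.$$
This proves (18). Taking $\Pi'=\Pi$ yields $h\lesssim u+\Delta_Y$ and $\Omega\lesssim\Delta_Y+\delta u$.

Now let $\Pi'$ attain $u_*$. Put $U'=2\Pi'-I$, $V=U-U'$ and
$$F=\mathcal P(S_1-S_2)-(S_1^\circ-S_2^\circ).$$
By the choice of $\Pi$, the matrix $F$ commutes with $U$ and $UF\succeq-(Q+O(\eta))I$. Therefore
$$\langle V,F\rangle=\tfrac12\langle V^2,UF\rangle\ge-\tfrac12(Q+O(\eta))\|V\|_F^2. \tag{19}$$

Next, $S_k-S_k^\circ=T_k^{-1}H_kT_k^{-T}$ implies
$$\psi(F-H_1+H_2)\lesssim\eta h+\Omega+\beta.$$
For $\mathcal P_{\rm d}$ this uses the definition of $\beta$. For $\mathcal P_{\rm s}$ it uses $\psi(H_k-\Sigma H_k\Sigma)\lesssim\Omega$. Also
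$$H_1-H_2=(\tilde S_1-\tilde S_2-QU')-QV.$$
By (18), we can thus write $F=-QV+F'$ with $\psi(F')\lesssim u_*+\Omega+\eta h+\beta$. Substituting in (19) and applying (17) gives $\|V\|_F^2\lesssim\psi(F')$. Finally,
$$u\le2u_*+\tfrac12\langle V^2,QI+H_1+H_2\rangle\lesssim u_*+\|V\|_F^2+\Omega\lesssim u_*+\Delta_Y+\beta+\delta u.$$
For small $\delta$, this proves (16).

*6) Conclusion.* Combine (15) and (16). Fix $\rho$ to be a sufficiently small constant, and then take $\delta$ small. We get $\delta u\lesssim\mathcal J+\Delta_Y+\beta$. By (11),
$$\mathcal E\ge\tfrac14(\Delta_Y+\mathcal J)-O(\delta+\eta/\delta)(\Delta_Y+\mathcal J+\beta)\ge-\beta,$$
provided that $\delta$ and $\eta/\delta$ are small enough. ∎

### C. Sum capacity for weak PGICs

Centering a codebook preserves the mutual informations and does not increase power. Fano's inequality and Lemma 3 therefore give, for every admissible $\lambda$,
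$$C\le\mathcal H(\lambda):=\sup_{n,\Pi}\frac{\Phi_\lambda(\Pi)}n+\frac12\sum_{k,m}\lambda_{km}P_{km}, \tag{20}$$
where $\Pi$ ranges over the projections commuting with $\Sigma$.

*Theorem 1:* Under (2),
$$C=\sup\ \frac1nR_G(S_1,S_2).$$
The supremum is over $n\ge1$ and covariances whose ranges are complementary in $\mathbb R^{nM}$ and whose sub-channel blocks satisfy $\operatorname{tr}(S_k)_{mm}\le nP_{km}$. For $M=2$, time sharing with power control among such pairs with $n=1$ attains $C$.

*Proof:* These rates are achieved by treating interference as noise. For the converse, minimize the convex function $\mathcal H$ over the box $|x_m|\le\eta/2$, $|y_m|\le\varepsilon$, in the coordinates of Lemma 2. We first show that a minimizer is interior.

For any $\Pi$, the numbers $\pi_{ml}=\|U_{ml}\|_F^2/n$ have unit row sums. Differentiate the series for $\Phi_\lambda$ in $x_m$. Words of degree at least three contribute $O(n\eta^2)$, since each differentiated word has a factor of rank $n$. By Lemma 2, the derivative of $\Phi_\lambda/n+\frac12\sum\lambda_{kl}P_{kl}$ is
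$$\frac{(1+Q)^2}2x_m-\frac\gamma4\sum_l\pi_{ml}(x_m-x_l)+O(\varepsilon+\eta^2).$$
For $x_m\ge\eta/4$ we have $x_m-x_l\le3x_m$, so this is at least $\eta/32-O(\varepsilon+\eta^2)$. Fix $c_*=\eta/\varepsilon$ large enough to make it positive. The bound is uniform in $n$ and $\Pi$, and the case $x_m\le-\eta/4$ is symmetric. Thus a minimizer has $|x_m|<\eta/2$.

Suppose next that $y_m=\varepsilon$, and obtain $\lambda'$ by setting $y_m=0$. The terms of degree at most one in $\Phi_\lambda$ are
$$Nv(\lambda_0)-\frac{nQ}2\sum_lx_l+\frac Q2\operatorname{tr}\big(U\operatorname{diag}(y)\big).$$
Let $\mathcal V_m$ be the coordinate space of sub-channel $m$. Given $\Pi$, the space $\mathcal V=\mathcal V_m+\Pi\mathcal V_m$ has dimension at most $2n$ and is invariant under $\Pi$ and $\Sigma$. Define $\Pi'$ to equal $\Pi$ on $\mathcal V^\perp$ and the identity on $\mathcal V_m$. On $\mathcal V\ominus\mathcal V_m$, let it be the positive spectral projection of the compression of $\operatorname{diag}(y')$.

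Then $\Pi'$ commutes with $\Sigma$, and
$$\operatorname{tr}\big(U'\operatorname{diag}(y)\big)\ge\operatorname{tr}\big(U\operatorname{diag}(y')\big)+n\varepsilon.$$
Each letter has changed by rank at most $2n$, so the words of degree at least two change by $O(n\eta^2)$ in total. Hence
$$\mathcal H(\lambda)-\mathcal H(\lambda')\ge\tfrac\varepsilon2(Q+P_{2m}-P_{1m})-O(\eta^2)>0$$
for small $\varepsilon$. The case $y_m=-\varepsilon$ is symmetric. A minimizer $\lambda^*$ is therefore interior.

Let $\mathcal A$ be the closed convex hull of the normalized power–rate points $(P',r)$ of all the pairs in Lemma 1. It is compact. Lemma 3, applied to Gaussian inputs, shows that for admissible $\lambda$,
$$\mathcal H(\lambda)=\max_{(P',r)\in\mathcal A}\big[r+\tfrac12\langle\lambda,P-P'\rangle\big].$$
Zero is a subgradient at $\lambda^*$, so some maximizer has $P'=P$. Its rate is $r=\mathcal H(\lambda^*)\ge C$. Direct sums of the Gaussian pairs, with an arbitrarily small reduction in power, approach this point.

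For $M=2$, apply Jordan's decomposition to $\Pi$ and the projection onto $\mathcal V_1$. It splits the space into common invariant subspaces of dimension at most two. After pairing the one-dimensional pieces, each piece has one dimension from each sub-channel. By Lemma 1(c), $S_1^\circ$ and $S_2^\circ$ split in the same way. Thus $\mathcal A$ is the convex hull of the compact set of points with $n=1$. ∎

*Theorem 2:* Under (2),
$$C_{\rm ind}=\sum_m\frac12\log(1+Q_m)\ \le\ C\ \le\ \frac M2\log(1+\bar Q). \tag{21}$$
Suppose also that $a_m=b_m$ for all $m$, and that there is a symmetric nonnegative matrix $\pi$ with unit row sums, supported on pairs with $\sigma_m=\sigma_l$, such that
$$Q_m=\bar Q\sum_l\pi_{ml}\frac{2a_l}{a_m+a_l},\qquad |P_{1m}-P_{2m}|\le\pi_{mm}\bar Q\qquad\text{for all }m. \tag{22}$$
Then $C=\frac M2\log(1+\bar Q)$.

*Proof:* Set every price equal to $t=1/(1+\bar Q)$. Removing interference gives
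$$\Phi_\lambda(\Pi)\le\tfrac12\sum_k\big(\log|I+S_k^\circ|-t\operatorname{tr}S_k^\circ\big)\le Nv(t),$$
since the two ranks add up to $N$. The upper bound now follows from (20). Time division at power $Q_m$ achieves $\frac12\log(1+Q_m)$ on sub-channel $m$. The upper bound with $M=1$ then identifies $C_{\rm ind}$.

For the last claim, pair a fraction $\pi_{ml}$ of the uses of sub-channel $m$ with the same number of uses of sub-channel $l\ne m$. On each pair, the users send independent standard Gaussian symbols along
$$\mathbf v_1=\sqrt{\frac{\bar Q}{a_m+a_l}}\begin{pmatrix}\sqrt{a_l}\\ \sqrt{a_m}\end{pmatrix},\qquad \mathbf v_2=\sqrt{\frac{\bar Q}{a_m+a_l}}\begin{pmatrix}\sqrt{a_l}\\ -\sqrt{a_m}\end{pmatrix}.$$
On this pair $\Sigma B=\pm A$ and $\mathbf v_1^TA\mathbf v_2=0$. The desired signal and the interference are thus orthogonal at both receivers. Each user obtains $\frac12\log(1+\bar Q)$.

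On the remaining fraction $\pi_{mm}$, one user at a time transmits at power $\bar Q$. By (22), this fraction can be divided so that both power constraints are met. Every dimension then carries $\frac12\log(1+\bar Q)$. ∎

*Remark 1:* Among channels with $a_m=b_m$ and a common sign, (22) holds on a set with nonempty interior for every $M\ge2$. To see this, take distinct $a_m$ and small positive off-diagonal $\pi_{ml}$. Varying these entries moves $(Q_m/\bar Q)_m$ in every direction of zero sum. Under (22), $C>C_{\rm ind}$ unless all the $Q_m$ are equal.

*Corollary 1:* Under (2), any reliable sequence of codes with $\sum_k\|S_k-\mathcal P_{\rm d}S_k\|_F^2=o(n)$ has sum rate at most $C_{\rm ind}$.

*Proof:* Apply Lemma 3 with $\mathcal P_{\rm d}$ and $\lambda_{km}=1/(1+Q_m)$. Then $U_{ml}=0$ for $m\ne l$, so (4) gives $\Phi_\lambda=n\sum_mv(\lambda_{1m})$. Fano's inequality completes the proof. ∎

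*Remark 2:* Corollary 1 covers Gaussian Han–Kobayashi coding with diagonal covariance matrices, including time sharing and joint encoding and decoding. Indeed, for a random layer of positive rate, the empirical covariances between different sub-channels are exponentially small in mean square.

### D. Separability

Put $\mathbf p_m=(Q_m,a_m,b_m)$, and define
$$q(d,a,b)=(2\alpha^2-1+\alpha^2Q)\,d^2+2\alpha Q(1+Q)\,d(a+b)+\frac{\alpha^2Q^2(1+Q)^2}{1+\alpha^2Q}(a-b)^2 .$$

*Theorem 3:* Assume (2). There is a constant $c>0$, depending only on the nominal powers, with the following properties.

(i) The PGIC is separable if $q(\mathbf p_m-\mathbf p_l)\ge c\varepsilon|\mathbf p_m-\mathbf p_l|^2$ for every pair with $\sigma_m=\sigma_l$.

(ii) It is inseparable if $q(\mathbf p_m-\mathbf p_l)\le-c\varepsilon|\mathbf p_m-\mathbf p_l|^2<0$ for some such pair.

Consequently, if $|q(\mathbf p_m-\mathbf p_l)|\ge c\varepsilon|\mathbf p_m-\mathbf p_l|^2$ for all pairs of equal sign, the PGIC is separable if and only if $q(\mathbf p_m-\mathbf p_l)\ge0$ for all of them.

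*Proof:* Take $\lambda_{1m}=\lambda_{2m}=1/(1+Q_m)$. Then $y_m=0$ and
$$x_m-x_l=-(1+O(\varepsilon))\frac{Q_m-Q_l}{(1+Q)^2}.$$
Substitution in (4) gives
$$\frac{\Phi_\lambda(\Pi)}n+\frac12\langle\lambda,P\rangle=C_{\rm ind}-\sum_{m,l}\frac{\|U_{ml}\|_F^2}{n}\cdot\frac{q(\mathbf p_m-\mathbf p_l)+O(\varepsilon)|\mathbf p_m-\mathbf p_l|^2}{32\alpha^2(1+Q)^3}. \tag{23}$$
Choose $c$ larger than the constant in this error term. Since $U_{ml}=0$ when $\sigma_m\ne\sigma_l$, part (i) follows from (20).

For (ii), take $n=1$, and let $U$ exchange the two coordinates in question and fix the others. By (23), the resulting Gaussian pair has powers $P'$ and sum rate $r$ with
$$r>C_{\rm ind}+\tfrac12\langle\lambda,P'-P\rangle.$$
Use this pair for a small fraction $t$ of the time. For the rest, use time division on each sub-channel with powers $(P-tP')/(1-t)$. The time-division rate has gradient $\lambda/2$ at $P$. The total rate is therefore
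$$C_{\rm ind}+t\big(r-C_{\rm ind}-\tfrac12\langle\lambda,P'-P\rangle\big)+o(t),$$
which exceeds $C_{\rm ind}$ for small $t>0$. ∎

*Corollary 2:* Assume (2) with $M=2$, $a_m=b_m$ and $P_{1m}=P_{2m}$. If $1<Q_2/Q_1\le a_1/a_2$, then
$$C=\begin{cases}\log\big(1+\frac{Q_1+Q_2}2\big),&\sigma_1=\sigma_2,\\[2pt] \frac12\log(1+Q_1)+\frac12\log(1+Q_2),&\sigma_1\ne\sigma_2.\end{cases}$$
The first value is strictly larger. Thus reversing the sign of one cross coefficient changes the sum capacity.

*Proof:* For equal signs, (22) holds with
$$\pi_{12}=\frac{(Q_2-Q_1)(a_1+a_2)}{(Q_1+Q_2)(a_1-a_2)}\in(0,1].$$
For opposite signs, Theorem 3(i) applies. The strict inequality follows from concavity of the logarithm. ∎

## IV. CONCLUSION

For nearly flat weak PGICs with cross gains near one, Gaussian signaling on complementary subspaces achieves the sum capacity. In strong and mixed PGICs, joint coding achieves its gain with diagonal covariances. In the present class, any gain requires correlation across sub-channels, and whether a gain exists depends on the signs of the coefficients.

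The constants in (2) are independent of $M$, but we have not evaluated them. By (21), the gain in this class is $O(\varepsilon^2)$ per sub-channel. An explicit separability condition in the borderline cases of Theorem 3, and the sum capacity of weak PGICs with large variation across sub-channels, remain open.
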